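\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}

\begin{document}

\begin{center}
\textbf{The Best Regret Attainable by Kernel Outcome Weighted Learning\\ from Crossover Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Crossover generalized outcome weighted learning (GOWL) estimates a treatment regime by fitting a kernel machine, under hinge loss, to within-patient differences in response. Its original theory gives consistency without a rate. We determine the best rate of regret that the method can attain with any kernel. Suppose that the $p\ge2$ covariates have an arbitrary distribution on a cube, and that the treatment contrast has H\"older smoothness $\beta$ and margin exponent $\alpha\in[0,1]$. The best rate is
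\[
n^{-(1+\alpha)/(2+\alpha+\gamma)},\qquad \gamma=\max\{p/\beta,\ p-1\},
\]
up to constants, with a logarithmic gap only at $\beta=p/(p-1)$. An explicit tree kernel attains it. The rate is minimax among all learners when $\beta<p/(p-1)$, and it improves polynomially on earlier bounds for hinge-loss kernel machines whenever $\beta>1$. For $\beta>p/(p-1)$, no prespecified kernel and penalty are minimax, and the obstruction already occurs for affine contrasts. The upper bound allows carryover effects to be estimated from the same data.
\end{abstract}

\section{Introduction}

A central task in precision medicine is to learn an individualized treatment regime (ITR), which chooses a treatment from a patient's covariates. An estimated ITR is judged by its regret, the mean outcome lost by using it in place of the best regime. Consistency says that the regret vanishes as the trial grows. Comparing methods or designs requires knowing how fast it vanishes.

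In a $2\times2$ crossover trial each patient receives both treatments, and subtracting the two responses removes stable differences between patients. Nguyen et al.\ (2019) use this difference, corrected for carryover, as the reward in generalized outcome weighted learning (GOWL; Chen et al., 2018). Their main result, Theorem 3.2 of that paper, asserts that the regret tends to zero for a sufficiently rich kernel. It assumes that the penalty satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$, and that the corrected reward has the wrong sign with probability $o_P(\lambda_n)$. It gives no rate.

A good deal is known about related estimators. Zhao et al.\ (2012) obtain rates for outcome weighted learning with Gaussian kernels under the geometric noise condition of Steinwart and Scovel (2007); Son et al.\ (2026) prove universal consistency with estimated weights; and Wang (2026) treats general losses and Mat\'ern kernels. Wang's Mat\'ern bounds assume that the minimizer of the surrogate risk is smooth, whereas under hinge loss that minimizer jumps at the decision boundary. In classification with $p$ covariates, H\"older smoothness $\beta$, margin exponent $\alpha$ and no lower bound on the covariate density, Audibert and Tsybakov (2007) identify the minimax rate $n^{-(1+\alpha)/(2+\alpha+p/\beta)}$. Their estimator searches a net of the H\"older ball. Hamm and Steinwart (2021) show that Gaussian support vector machines attain this rate, up to logarithms, for $\beta\le1$. To our knowledge, under these assumptions no earlier bound for a hinge-loss kernel machine improves when $\beta$ exceeds one.

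In this paper we show that such machines can use additional smoothness exactly up to $\beta=p/(p-1)$. We construct a kernel for which crossover GOWL is minimax below this threshold, and we prove that no kernel gains in exponent above it. For example, with two covariates, $\alpha=1$ and $\beta>2$, the earlier guarantee is $n^{-2/5}$ up to logarithms. Ours is $n^{-1/2}$, and no kernel improves on it. Limitations common to all kernels have been proved before, by Ben-David et al.\ (2002) for embeddings of concept classes and by Daniely et al.\ (2014) for approximation ratios in agnostic learning of half-spaces. Our lower bound concerns the statistical rate in a correctly specified model of fixed dimension.

Section 2 reviews crossover GOWL and introduces the kernel. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Methodology}

We first fix the model and the estimator, and then describe the proposed kernel.

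\subsection{Existing Methods}

We observe $n$ independent copies of $(X,A_1,Y_1,Y_2)$. The covariate $X$ has an arbitrary distribution $P_X$ on $[0,1]^p$, where $p\ge2$. The first treatment $A_1\in\{-1,1\}$ has known propensity $\pi(a|x)\ge\pi_0$, where $0<\pi_0\le1/2$, and the second is $A_2=-A_1$. Following Nguyen et al.\ (2019), assume
\begin{equation}\label{model}
Y_t=\mu(X)+A_tc(X)+\delta_{A_1}(X)1\{t=2\}+\epsilon_t,\qquad E(\epsilon_t|X,A_1)=0,
\end{equation}
for $t=1,2$, with $|Y_t|\le K$ and $|\delta_{\pm1}|\le K$. We call $c$ the contrast; it satisfies $|c(X)|\le K$. The functions $\delta_{\pm1}$ contain the period and carryover effects. The best regime is $\sign(c)$, and the regime $\sign(f)$ has regret
\[
\Reg(f)=2\int|c|\,1\{\sign(f)\ne\sign(c)\}\,dP_X .
\]
This is the excess risk $\mathcal R(f)-\mathcal R(f_0)$ of Nguyen et al.

Given a carryover estimate $\widehat\delta$, put
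\[
\widehat R=Y_1-Y_2+\widehat\delta_{A_1}(X),\qquad
\widehat W=\frac{A_1\widehat R}{\pi(A_1|X)},\qquad
\ell(w,u)=|w|\{1-\sign(w)u\}_+ .
\]
Throughout, a kernel is a bounded, Borel measurable, positive semidefinite function $k$ with a separable reproducing kernel Hilbert space $\mathcal H$. Write $\Pn$ for the sample mean. For $\lambda>0$, crossover GOWL returns $\widehat f=\widehat b+\widehat g$, where $(\widehat b,\widehat g)$ minimizes
\begin{equation}\label{gowl}
\Pn\,\ell\{\widehat W,b+g(X)\}+\lambda\|g\|_{\mathcal H}^2,\qquad b\in\mathbb R,\ g\in\mathcal H .
\end{equation}
We include the usual unpenalized intercept, as in Zhao et al.\ (2012). All results hold for every measurable choice of minimizer.

The accuracy of $\widehat\delta$ cannot be measured by the sign of $\widehat R$ alone. Take $\pi=1/2$, $\delta=0$, $c=1/16$ and $\widehat\delta_a=-a/4$, and let $\epsilon_1-\epsilon_2$ be an independent random sign. The true reward $A_1/8\pm1$ and the corrected reward $-A_1/8\pm1$ always agree in sign. Yet $E(\widehat W|X)=-1/4$, so the objective favors the wrong treatment. We therefore replace the sign condition of Nguyen et al.\ by explicit error terms.

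\subsection{Crossover GOWL with a Tree Kernel}

For $j=0,\ldots,J$, partition $[0,1]^p$ into the dyadic cubes of side $2^{-j}$, called the cells of level $j$. Given positive weights $a_1,\ldots,a_J$, define
\begin{equation}\label{tree}
k(x,x')=\sum_{j=1}^Ja_j1\{x,x'\text{ lie in the same cell of level }j\},\qquad S=\sum_{j=1}^Ja_j .
\end{equation}
Kernels of this form are familiar from pyramid matching (Grauman and Darrell, 2007). Our choice of weights depends on a smoothness $\beta>0$ and a resolution $h\in(0,1/2]$. Set $J=\lceil\log_2(1/h)/(\beta\wedge1)\rceil$ and $a_j=\sqrt{N_{j-1}}$, where, for $0\le j<J$,
\begin{equation}\label{weights}
N_j=\begin{cases}2^{jp},&2^j\le h^{-1/(\beta\wedge2)},\\
2^{j(p-1)}(2^jh)^{-1/(\beta-1)},&\text{otherwise.}\end{cases}
\end{equation}
The second case occurs only if $\beta>1$, and always $N_j\ge1$. Up to a constant, $N_j$ bounds the number of cells of level $j$ that must be split to locate the decision boundary. Refining only near the boundary is also the principle behind dyadic decision trees (Scott and Nowak, 2006). Here no tree is selected, and the problem remains convex.

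The cells form a tree whose root is $[0,1]^p$. For functions $F,V$ on this tree, let
\[
\cE(F,V)=\sum_{Q\ne\mathrm{root}}\frac{\{F(Q)-F(Q^-)\}\{V(Q)-V(Q^-)\}}{a_{j(Q)}},
\]
where $Q^-$ is the parent of $Q$ and $j(Q)$ is its level. Write $F(x)$ for the value of $F$ at the cell of level $J$ containing $x$. The following monotonicity property lets us handle estimated rewards without sample splitting.

\begin{lem}\label{mono}
Let $\widehat f$ solve \eqref{gowl} with the kernel \eqref{tree}, and let $U_i\le\widehat W_i$ for all $i$. Let $F$ be the unique minimizer of
\begin{equation}\label{box}
-\Pn\{UF(X)\}+\lambda\cE(F,F)\quad\text{subject to}\quad |F|\le1,\ F(\mathrm{root})=-1 .
\end{equation}
Then $\widehat f(x)\le0$ implies $F(x)\le0$.
\end{lem}

\section{Theoretical Results}

For $\beta>0$ and $\alpha\ge0$, let $\cP(\beta,\alpha)$ consist of the distributions of Section 2.1 that satisfy two further conditions.
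\begin{enumerate}
\item \textit{Smoothness}: the partial derivatives of $c$ of order at most $s=\lceil\beta\rceil-1$ are bounded by $K$, and those of order $s$ are H\"older continuous with exponent $\beta-s$ and constant $K$.
\item \textit{Margin}: $P_X(0<|c|\le t)\le Kt^\alpha$ for all $t>0$.
\end{enumerate}
Put $\gamma=\max\{p/\beta,p-1\}$ and
\[
h_n(\sigma)=(\sigma^2/n)^{1/(2+\alpha+\gamma)},
\]
with $n$ replaced by $n/\log^2n$ on the right when $\beta=p/(p-1)$.

To describe the carryover estimate, take any nonrandom functions $\bar\delta_{\pm1}$ bounded by $K$ and any $\eta\in[0,1]$. These may depend on $n$. Define
\begin{gather*}
\Omega=\Big\{\max_i|\widehat\delta_{A_{i,1}}(X_i)-\bar\delta_{A_{i,1}}(X_i)|\le\eta\Big\},\\
e=(\bar\delta_1-\bar\delta_{-1})-(\delta_1-\delta_{-1}),\qquad
\Gamma=\int|e|\,1\{0<|c|<|e|\}\,dP_X .
\end{gather*}
With $\bar R=Y_1-Y_2+\bar\delta_{A_1}(X)$, let $\sigma>0$ satisfy $E[\{\bar R-2A_1c(X)\}^2|X]\le\sigma^2$.

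Two choices are of particular interest. If $\bar\delta=\delta$, then $\Gamma=0$ and $\sigma^2$ bounds the variance of the within-patient error $\epsilon_1-\epsilon_2$. If $\widehat\delta$ is bounded by $K$ and fitted to independent data, we may condition on it and take $\bar\delta=\widehat\delta$ and $\eta=0$.

\begin{thm}\label{upper}
Let $n\ge3$ and suppose that $h=h_n(\sigma)\le\min(1/2,\sigma^4)$. Use the kernel \eqref{tree}--\eqref{weights} and $\lambda=\sigma^2S/(nh)$. For every $P\in\cP(\beta,\alpha)$,
\begin{equation}\label{ub}
E\,\Reg(\widehat f)\le C\big\{h_n(\sigma)^{1+\alpha}+\eta^{1+\alpha}+\Gamma+\Pr(\Omega^c)\big\},
\end{equation}
where $C$ depends only on $p,\beta,\alpha,K,\pi_0$. Without the smoothness and margin conditions, the same estimator with $\sigma$ fixed satisfies $E\,\Reg(\widehat f)\to0$ whenever $\eta+\int|e|\,dP_X+\Pr(\Omega^c)\to0$.
\end{thm}

Only the difference between the two carryover effects causes bias, and an error in that difference contributes nothing to $\Gamma$ where it is smaller than $|c|$. The leading term shows the benefit of the crossover design, since it involves the within-patient variance.

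The next theorem applies to every kernel and penalty. Both may depend on $n$, but not on the data.

\begin{thm}\label{lower}
There are positive constants $c_p,K_p,n_p$, depending only on $p$, with the following property. Let $\alpha\in[0,1]$, $K\ge K_p$ and $n\ge n_p$. For every kernel $k$ and every $\lambda>0$, there is a distribution with no carryover and an affine contrast, belonging to $\cP(\beta,\alpha)$ for all $\beta>0$, under which the estimator \eqref{gowl} with $\widehat\delta=0$ satisfies
\[
E\,\Reg(\widehat f)\ge c_p\,n^{-(1+\alpha)/(p+1+\alpha)} .
\]
\end{thm}

By comparison, maximizing the empirical value over half-spaces has regret $O(n^{-1/2})$ for affine contrasts in every fixed dimension (Kitagawa and Tetenov, 2018). Together, the two theorems lead to our main result.

\begin{thm}\label{main}
Let $\alpha\in[0,1]$, $K\ge K_p$ and $\widehat\delta=\delta$. If $\beta\ne p/(p-1)$, then, as $n\to\infty$,
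\[
\inf_{k,\lambda}\ \sup_{P\in\cP(\beta,\alpha)}E\,\Reg(\widehat f)\ \asymp\ n^{-(1+\alpha)/(2+\alpha+\gamma)} .
\]
At $\beta=p/(p-1)$ the lower bound is unchanged, and the upper bound holds with $n/\log^2n$ in place of $n$. The minimax regret over all learners that are given $\delta$ is of order $n^{-(1+\alpha)/(2+\alpha+p/\beta)}$. Hence some sequence $(k_n,\lambda_n)$ makes crossover GOWL minimax if $\beta<p/(p-1)$, and none does if $\beta>p/(p-1)$.
\end{thm}

A validation step removes the need to know $\beta$, $\alpha$ or $\sigma$, or to trust $\widehat\delta$. On the first half of the sample, compute $\widehat\delta$ and fit \eqref{gowl} for every tree kernel with $J\le\log_2n$, letting each $a_j$ and $\lambda$ range over the powers of two in $[n^{-2},n^2]$. Do this with the reward $\widehat R$ and again with the first-period reward $2Y_1$. Let $\widetilde f$ be the fit that maximizes the mean of $A_1Y_1\sign\{f(X)\}/\pi(A_1|X)$ over the second half.

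\begin{cor}\label{adapt}
Let $P\in\cP(\beta,\alpha)$ satisfy $P_X(c=0)=0$, fix $\sigma$, and let $B_n$ be the right side of \eqref{ub} for the first half of the sample. For any carryover estimator and all large $n$,
\[
E\,\Reg(\widetilde f)\le C\min\{B_n,\ h_n(1)^{1+\alpha}\}.
\]
\end{cor}

Appendix A proves Lemma \ref{mono}, Theorem \ref{upper} and Corollary \ref{adapt}. Appendix B proves Theorems \ref{lower} and \ref{main}.

\section{Discussion}

The two terms in $\gamma$ have different origins. The term $p/\beta$ is the statistical cost of an unknown smooth contrast. The term $p-1$ is the cost of combining the hinge loss with a quadratic penalty. Under noise, the hinge loss asks the fitted function to jump at the decision boundary. A quadratic penalty that permits a jump of width $h$ across every hyperplane must also permit the fitting of noise at about $h^{1-p}$ points.

Several questions remain open. We have not removed the logarithm at $\beta=p/(p-1)$. Theorem \ref{lower} is proved only for $\alpha\le1$, although this is the whole possible range when a Lipschitz contrast changes sign inside a ball on which the covariate density is bounded below. That theorem also uses the intercept and uses discrete covariate distributions, so faster rates may be possible for regular densities. Finally, it does not cover kernels or penalties selected from the data. The list of candidates in Corollary \ref{adapt} is too long for routine use, and we have not studied finite-sample performance numerically.

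\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \textit{Combinatorica} 10.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \textit{Annals of Statistics} 35.

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. \textit{SIAM Journal on Matrix Analysis and Applications} 34.

Ben-David, S., Eiron, N. and Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. \textit{Journal of Machine Learning Research} 3.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \textit{Journal of Machine Learning Research} 2.

Chazelle, B., Matou\v{s}ek, J. and Sharir, M. (1995). An elementary approach to lower bounds in geometric discrepancy. \textit{Discrete and Computational Geometry} 13.

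Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2018). Estimating individualized treatment rules for ordinal treatments. \textit{Biometrics} 74.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. \textit{Conference on Learning Theory}.

Grauman, K. and Darrell, T. (2007). The pyramid match kernel: efficient learning with sets of features. \textit{Journal of Machine Learning Research} 8.

Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \textit{Annals of Statistics} 49.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \textit{Econometrica} 86.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \textit{Uspekhi Matematicheskikh Nauk} 14.

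Moser, J. (1960). A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. \textit{Communications on Pure and Applied Mathematics} 13.

Nguyen, C. T., Luckett, D. J., Kahkoska, A. R., Shearrer, G. E., Spruijt-Metz, D., Davis, J. N. and Kosorok, M. R. (2019). Estimating individualized treatment regimes from crossover designs. arXiv:1902.05499.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. \textit{IEEE Transactions on Information Theory} 52.

Son, S., Lila, E. and Chan, K. C. G. (2026). Dimension-reduced outcome-weighted learning for estimating individualized treatment regimes in observational studies. arXiv:2601.06782.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \textit{Annals of Statistics} 35.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

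Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \textit{Journal of the American Statistical Association} 107.

\endgroup

\section*{Appendix}

Write $[u]$ for the truncation of $u$ to $[-1,1]$, and $u_+,u_-$ for its positive and negative parts. We repeatedly use the identity
\begin{equation}\label{hinge}
\ell(w,u)=|w|-w[u]+w_+(-1-u)_++w_-(u-1)_+ .
\end{equation}
The constant $C$ may change from line to line.

\subsection*{Appendix A}

\noindent\textit{Proof of Lemma \ref{mono}.}
For the kernel \eqref{tree}, $\|g\|_{\mathcal H}^2$ is the minimum of $\sum_Q\theta_Q^2/a_{j(Q)}$ over the representations $g=\sum_{Q\ne\mathrm{root}}\theta_Q1_Q$. Thus \eqref{gowl} is the minimization of $\Pn\ell\{\widehat W,V(X)\}+\lambda\cE(V,V)$ over all functions $V$ on the tree, with $V(\mathrm{root})=b$. Truncating $V$ increases neither term. By \eqref{hinge}, there is therefore a minimizer $\widehat F$ of
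\begin{equation}\label{box2}
-\Pn\{\widehat WV(X)\}+\lambda\cE(V,V)\quad\text{subject to}\quad|V|\le1
\end{equation}
with $\widehat F(x)=[\widehat f(x)]$ for all $x$.

The function $F\vee\widehat F$ is feasible for \eqref{box2}, and $F\wedge\widehat F$ is feasible for \eqref{box}. Checking one edge at a time gives
\[
\cE(F\vee\widehat F,F\vee\widehat F)+\cE(F\wedge\widehat F,F\wedge\widehat F)\le\cE(F,F)+\cE(\widehat F,\widehat F).
\]
Replacing $(\widehat F,F)$ by $(F\vee\widehat F,F\wedge\widehat F)$ changes the sum of the linear terms by $-\Pn\{(\widehat W-U)(F-\widehat F)_+(X)\}\le0$. Hence $F\wedge\widehat F$ also minimizes \eqref{box}. That problem is strictly convex because the root value is fixed, so $F\le\widehat F$. \qed

\medskip
The next lemma combines leave-one-out stability (Bousquet and Elisseeff, 2002) with a power of the solution as a test function, a device from elliptic regularity theory (Moser, 1960). It bounds the regret without passing through the excess hinge risk. For a disjoint union $G$ of cells $Q_1,\ldots,Q_L$ with levels in $\{1,\ldots,J\}$, put $\pen(G)=\sum_l1/a_{j(Q_l)}$.

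\begin{alem}\label{oracle}
Use any kernel \eqref{tree} and any $\lambda>0$. Let $q\ge2$, $\Lambda=S/(n\lambda)$ and $\zeta=\sigma^2\Lambda+\eta$. For every such $G$,
\begin{align*}
E\int c_+1\{\widehat f\le0\}\,dP_X\le C\Big[&\int_{G^c}c_+\,dP_X+\int_Gc_-\,dP_X+\lambda\,\pen(G)+\Lambda^q+\Pr(\Omega^c)\\
&+\int_G\big\{\zeta\min(1,\zeta/c_+)^{q-1}+|e|1\{c<|e|\}\big\}\,dP_X\Big],
\end{align*}
where $\zeta/0=\infty$ and $C$ depends only on $q,K,\pi_0$.
\end{alem}

\begin{proof}
Let $U=A_1\bar R/\pi(A_1|X)-\eta/\pi_0$. The pairs $(X_i,U_i)$ are independent and identically distributed, and $U_i\le\widehat W_i$ on $\Omega$. By \eqref{model},
\[
|U|\le B:=\frac{3K+1}{\pi_0},\qquad E(U|X)=4c+e-\frac\eta{\pi_0},\qquad E(U^2|X)\le C(c^2+\sigma^2+\eta^2).
\]
We may assume $\Lambda B\le1/4$, since otherwise the term $\Lambda^q$ makes the claim trivial. Let $F$ solve \eqref{box}.

Let $H=1$ on the cells $Q_l$ and their descendants, and $H=-1$ elsewhere. Put $V=\{(H-F)_+/2\}^q$. Then $0\le V\le1$, and $F+V$ is feasible for \eqref{box}. Since $V$ is a nondecreasing function of $H-F$, we have $\cE(H-F,V)\ge0$. The first-order condition at $F$ now gives
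\begin{equation}\label{test}
\Pn\{UV(X)\}\le2\lambda\cE(F,V)\le2\lambda\cE(H,V)\le4\lambda\,\pen(G).
\end{equation}
Note that $V(x)=1_G(x)\{1-F(x)\}^q/2^q$.

Let $F'$ solve \eqref{box} with $U_1$ replaced by zero, and put $D=F-F'$. Adding the two first-order conditions gives $2\lambda\cE(D,D)\le U_1D(X_1)/n$. The Cauchy--Schwarz inequality along a path from the root gives $\|D\|_\infty^2\le S\cE(D,D)$. Hence $\|D\|_\infty\le\Lambda|U_1|$.

Set $u=(1-F')/2$. This function takes values in $[0,1]$ and is independent of $(X_1,U_1)$. By exchangeability, the left side of \eqref{test} has mean $E\{U_1V(X_1)\}$. The mean value theorem therefore yields
\begin{equation}\label{loo}
E\int_G\big\{E(U|X=x)\,u^q-q\Lambda E(U^2|X=x)(u+\Lambda B)^{q-1}\big\}\,dP_X(x)\le4\lambda\,\pen(G).
\end{equation}
The integrand is at least
\[
(4c+e)u^q-C(\zeta+\Lambda|c|)u^{q-1}-C\Lambda^q .
\]
Where $c\le0$, this is at least $-C(c_-+\zeta+\Lambda^q)-|e|$. Where $c>0$, we use
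\[
|e|u^q\le cu^q+|e|1\{c<|e|\},\qquad zu^{q-1}\le cu^q+z\min(1,z/c)^{q-1}\quad(z\ge0).
\]
The second inequality follows by considering $u\ge z/c$ and $u<z/c$ separately. Applying it with $z=C\zeta$ and with $z=C\Lambda c$ shows that the integrand is at least
\[
cu^q-|e|1\{c<|e|\}-C\zeta\min(1,\zeta/c)^{q-1}-C\Lambda^q .
\]
Thus \eqref{loo} bounds $E\int_Gc_+u^q\,dP_X$ by the right side of the lemma. Finally, on $\Omega$, Lemma \ref{mono} shows that $\widehat f(x)\le0$ implies $F(x)\le0$, and so $u(x)\ge1/4$.
\end{proof}

For a constant $C_1$, call a cell \textit{mixed} if it contains a point with $c\le0$ and a point with $c>C_1h$.

\begin{alem}\label{count}
Under the smoothness condition, there are $C_1$ and $C$, depending only on $p,\beta,K$, such that no cell of level $J$ is mixed and at most $CN_j$ cells of level $j<J$ are mixed.
\end{alem}

\begin{proof}
Write $t=C_1h$. The oscillation of $c$ on a cell of level $J$ is at most $C2^{-J(\beta\wedge1)}\le Ch$, which proves the first claim for large $C_1$. The second claim is trivial in the first case of \eqref{weights}.

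In the other case, $\beta>1$, $2^jh<1$ and $2^{-j(\beta\wedge2)}<h$. For large $C_1$, the function $c$ is within $t/8$ of an affine function on each closed cell of level $j$. A mixed cell thus has a vertex with $c\le t/4$ and a vertex with $c\ge3t/4$. Let $\tilde c$ be the truncation of $c$ to $[t/4,3t/4]$. Call an edge of the grid \textit{steep} if the values of $\tilde c$ at its endpoints differ by at least $t/(2p)$. The two vertices are joined by at most $p$ edges, so every mixed cell has a steep edge. Each edge belongs to at most $2^{p-1}$ cells, and the edges lie on $p(2^j+1)^{p-1}$ lines. It suffices to show that each line carries at most $C(2^jh)^{-1/(\beta-1)}$ steep edges.

Let $c'$ be the derivative along a line, and put $v=2^jt/(2p)$. By Taylor's theorem, the line splits into at most $C(2^jh)^{-1/(\beta-1)}$ intervals, on each of which $c'$ is within $v/4$ of a polynomial of degree less than $\beta$. In each interval, the set where that polynomial exceeds $v/2$ in absolute value has at most $C$ components, and $c$ is monotone on each component. Every steep edge contains a point with $|c'|\ge v$, so it meets a component. By monotonicity, at most $p$ steep edges lie inside a given component, and at most four others meet it.
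\end{proof}

\noindent\textit{Proof of Theorem \ref{upper}.}
We first bound $S$. The terms from the first case of \eqref{weights} sum to at most $Ch^{-p/\{2(\beta\wedge2)\}}\le Ch^{-\gamma/2}$, because $p/2\le p-1$. In the second case, $N_j$ is geometric with ratio $2^{p-1-1/(\beta-1)}$. If $\beta<p/(p-1)$, it decreases from a value of order $h^{-p/\beta}$. If $\beta>p/(p-1)$, it increases to a value of order $h^{1-p}$. At equality it is constant and equal to $h^{1-p}$.

Hence $S^2\le Ch^{-\gamma}$, with an extra factor $\log^2(1/h)$ at equality. The condition $h\le\sigma^4$ implies $\log(1/h)\le C\log n$. In all cases,
\begin{equation}\label{tuning}
\lambda S=\frac{\sigma^2S^2}{nh}\le Ch^{1+\alpha},\qquad\Lambda=\frac h{\sigma^2}\le h^{1/2},\qquad\zeta=h+\eta .
\end{equation}

Consider the unmixed cells of positive level whose parent is mixed or is the root. By Lemma \ref{count} they partition the cube. Let $G$ be the union of those containing a point with $c>C_1h$. Then
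\[
\{c>C_1h\}\subset G\subset\{c>0\},\qquad\pen(G)\le C\sum_{j=1}^JN_{j-1}/a_j=CS .
\]
Apply Lemma \ref{oracle} with $q=2+2\alpha$. The margin condition gives $\int_{G^c}c_+\,dP_X\le Ch^{1+\alpha}$ and
\[
\int_{\{c>0\}}\min(1,\zeta/c)^{q-1}dP_X\le\int_0^1K\zeta^\alpha s^{-\alpha/(q-1)}\,ds\le2K\zeta^\alpha .
\]
With \eqref{tuning}, this bounds the regret on $\{c>0\}$ as in \eqref{ub}. Exchanging the treatment labels gives the same bound on $\{c<0\}$.

For the last assertion, \eqref{tuning} gives $\lambda\to0$ and $\Lambda\to0$, while $J\to\infty$ and $a_j\ge1$. For each fixed finite union $G$ of dyadic cells, Lemma \ref{oracle} yields
\[
\limsup_nE\int c_+1\{\widehat f\le0\}\,dP_X\le C\,P_X(G\,\triangle\,\{c>0\}).
\]
These unions form an algebra generating the Borel sets, so the right side can be made arbitrarily small. Exchanging the labels completes the proof. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{adapt}.}
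Rounding the $a_j$ and $\lambda$ to powers of two changes only the constants in the preceding proof. For large $n$, the rounded values are on the list, so one candidate has expected regret at most $CB_n$. The same proof applies to the reward $\bar R=2Y_1$, with $e=0$, $\eta=0$ and $\sigma=4K$, because $E\{2A_1Y_1/\pi(A_1|X)\mid X\}=4c$. So another candidate has expected regret at most $Ch_n(1)^{1+\alpha}$.

Condition on the first half. For a candidate $f$, the variable
\[
Z_f=\frac{A_1Y_1}{2\pi(A_1|X)}\,\{\sign\,c(X)-\sign\,f(X)\}
\]
is bounded and has mean $\Reg(f)$. For every $t>0$, its second moment is at most $C\{t^\alpha+\Reg(f)/t\}$. Take $t=(\log^2n/n)^{1/(2+\alpha)}$. The logarithm of the number of candidates is $O(\log^2n)$. By Bernstein's inequality, with probability at least $1-1/n$, every validation mean of $Z_f$ is within $\Reg(f)/2+Ct^{1+\alpha}$ of $\Reg(f)$. On this event, $\Reg(\widetilde f)\le3\min_f\Reg(f)+Ct^{1+\alpha}$. Since $\gamma\ge1$, both $t^{1+\alpha}$ and $1/n$ are $o\{h_n(\sigma)^{1+\alpha}\}$ for every fixed $\sigma$. \qed

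\subsection*{Appendix B}

We specify each example through the law of a pair $(X,W)$ with $|W|\le1$, and write $w(x)=E(W|X=x)$. To obtain a crossover trial, take independent random signs $A_1$ and $\xi$, independent of $(X,W)$, and set $Y_t=\xi+A_tW/4$. Then \eqref{model} holds with $\mu=\delta=0$ and $c=w/4$, and $\widehat\delta=0$ gives $\widehat W=W$. The errors have a positive definite covariance matrix whenever $W$ is not a function of $X$, as is the case below. Let $\cB$ be the closed ball of radius $1/4$ about the center $x_0$ of the cube. For a measure $\nu$, write $\nu f=\int f\,d\nu$.

\medskip
\noindent\textit{Proof of Theorem \ref{lower}.}
Put
\[
h=n^{-1/(p+1+\alpha)},\qquad\rho=h^\alpha,\qquad r=\rho h,\qquad m_0=h^{1-p}.
\]
Then $r$ is the claimed rate, $n\rho h^2=m_0$, and $(\rho m_0/n)^{1/2}=r$. Let $\kappa\in(0,1/4)$ be a small constant depending only on $p$, and set
\[
m=\lceil\kappa^{16}m_0\rceil,\qquad M=4m,\qquad\tau=\kappa^{12}r/M .
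\]
In this proof, $C$ depends only on $p$ and not on $\kappa$. We take $n$ large in terms of $p$ and $\kappa$.

Let $\phi(x)=\{k(x,\cdot)-k(x_0,\cdot)\}/\sqrt\lambda$. After reparametrization, \eqref{gowl} is a minimization over $f=b+\langle g,\phi(\cdot)\rangle$ with penalty $\|g\|^2$, and $b=f(x_0)$.

\medskip
\noindent\textit{Step 1: a dichotomy.} We claim that at least one of the following holds.
\begin{itemize}
\item[(I)] There is a set $T'\subset\cB$ of $m$ points whose Gram matrix $\mathsf G_{T'}=(\langle\phi(y),\phi(y')\rangle)_{y,y'\in T'}$ is invertible, with $\tr\,\mathsf G_{T'}^{-1}\le\kappa^{12}r$.
\item[(II)] There are $y_1,\ldots,y_M\in\cB$ such that, for all $(b,g)$ and all $x\in\cB$,
\[
f(x)^2\le C\kappa^4m_0\|(b,g)\|_*^2,\qquad\|(b,g)\|_*^2:=f(x_0)^2+\frac1M\sum_{i=1}^Mf(y_i)^2+\frac{\|g\|^2}r .
\]
\end{itemize}
Choose $T=(y_1,\ldots,y_M)\in\cB^M$ for which $d(T)=\det(I+\tau\mathsf G_T)$ is at least half its supremum, which is finite. Let
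\[
\mathsf A=I+\tau\sum_i\phi(y_i)\otimes\phi(y_i),\qquad v(x)=\tau\langle\phi(x),\mathsf A^{-1}\phi(x)\rangle .
\]
If $v\le7$ on $\cB$, the Cauchy--Schwarz inequality gives
\[
\{f(x)-b\}^2\le7\Big[\|g\|^2/\tau+\sum_i\{f(y_i)-b\}^2\Big].
\]
This implies (II), since $M\kappa^{-12}\le8\kappa^4m_0$.

Otherwise, $v(x)>7$ for some $x\in\cB$. Let $T_{-i}$ be $T$ with $y_i$ deleted. Deleting a point can only increase $v(x)$, so adjoining $x$ to $T_{-i}$ multiplies $d(T_{-i})$ by at least $8$. By the choice of $T$, we get $d(T_{-i})/d(T)\le1/4$. These ratios are the diagonal entries of $(I+\tau\mathsf G_T)^{-1}$, whose trace is therefore at most $M/4$. Hence at least $M/2=2m$ eigenvalues of $\mathsf G_T$ are at least $1/\tau$.

We now use a volume sampling argument (see Avron and Boutsidis, 2013). Let $E_j$ be the $j$th elementary symmetric function of the eigenvalues, which is also the sum of the principal minors of order $j$. After any $m-1$ eigenvalues are removed, the rest sum to at least $m/\tau$. Thus $mE_m\ge(m/\tau)E_{m-1}>0$. Summing over the subfamilies $T'$ of size $m$ with invertible Gram matrix, Cramer's rule gives
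\[
\sum_{T'}\det(\mathsf G_{T'})\,\tr\,\mathsf G_{T'}^{-1}\le ME_{m-1}\le M\tau E_m=M\tau\sum_{T'}\det(\mathsf G_{T'}).
\]
Since $M\tau=\kappa^{12}r$, this proves (I).

\medskip
\noindent\textit{Step 2: under (I), the estimator fits noise.}
Give mass $\rho/m$ to each point of $T'$. Put the remaining mass at the origin, where $W=0$. On $T'$, let $W\in\{-1,1\}$ have mean $w(x)=\kappa^{12}hx_1$, where $x_1$ is the first coordinate. Since $x_1\ge1/4$ on $\cB$, the margin condition holds for $K\ge16\kappa^{-12}$.

On $T'$, generate $W$ from a fair random sign $W^0$ by resetting it to $1$ with probability $w(X)$. At the origin put $W^0=0$. Then $E|W-W^0|\le\kappa^{12}r$. For $y\in T'$, let $Z_y=\Pn(W^01\{X=y\})$, and let $s_y\in\{-1,0,1\}$ be its sign. Given the covariates, the $s_y$ are independent and symmetric. They can be interpolated with penalty $s^\top\mathsf G_{T'}^{-1}s$, whose mean is at most $\tr\,\mathsf G_{T'}^{-1}$. Comparing $\widehat f$ with this interpolant and using \eqref{hinge}, we obtain
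\[
E\sum_{y\in T'}\big(|Z_y|-Z_y[\widehat f(y)]\big)\le\tr\,\mathsf G_{T'}^{-1}+2E|W-W^0|\le3\kappa^{12}r .
\]
Every summand is nonnegative.

Put $z=\frac12\{\rho/(mn)\}^{1/2}$, so that $mz\ge\kappa^8r/2$. Since $n\rho/m\to\infty$, the central limit theorem gives $\Pr(Z_y\le-z)\ge1/4$ for large $n$. The expected number of $y$ with $Z_y\le-z$ and $\widehat f(y)\ge0$ is at most $3\kappa^{12}r/z\le6\kappa^4m\le m/8$. Hence the expected number with $\widehat f(y)<0$ is at least $m/8$, and $E\,\Reg(\widehat f)\ge\kappa^{12}r/64$.

\medskip
\noindent\textit{Step 3: under (II), jumps across some hyperplane are expensive.}
Averaging finite differences over hyperplanes is an idea from geometric discrepancy theory (Alexander, 1990; Chazelle et al., 1995). For a unit vector $\theta$, let $\omega_{\theta,t}$ be surface measure on the slice $\{x\in\cB:\theta^\top(x-x_0)=t\}$. Put
\[
L_{\theta,t}=\sum_{j=0}^p(-1)^j\binom pj\omega_{\theta,t+jh}.
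\]
Let $u$ be a bounded measurable function supported in $\cB$, and let $\tilde u$ be the Fourier transform of $u(x_0+\cdot)$. The Fourier transform of $t\mapsto\omega_{\theta,t}u$ is $s\mapsto\tilde u(s\theta)$. Plancherel's identity, polar coordinates and the inequality $|1-\exp(is)|^{2p}\le C|s|^{p-1}$ give
\begin{equation}\label{radon}
\iint(L_{\theta,t}u)^2\,dt\,d\theta=\frac1\pi\int_{\mathbb R^p}\frac{|1-\exp(ih|z|)|^{2p}}{|z|^{p-1}}\,|\tilde u(z)|^2dz\le Ch^{p-1}\int u^2dx .
\end{equation}

The norm $\|\cdot\|_*$ makes $\mathbb R\times\mathcal H$ a separable Hilbert space. By (II), evaluation at $x\in\cB$ is represented by a vector $\Psi(x)$ with $\|\Psi(x)\|_*^2\le C\kappa^4m_0$. Apply \eqref{radon} to each coordinate of $1_{\cB}\Psi$ in an orthonormal basis, and sum. Since $h^{p-1}m_0=1$, there are $\theta$ and $t\in[-1/16,1/16]$ with $\|L_{\theta,t}\Psi\|_*\le C\kappa^2$. Fix them. For large $n$, the $p+1$ slices have areas between $1/C$ and $C$.

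Draw $N=\lceil\kappa^2m_0\rceil$ independent uniform points from slice $j$, and let $\nu_j$ be their empirical measure. The mean squared distance from $\nu_j\Psi$ to the average of $\Psi$ over that slice is at most $C\kappa^4m_0/N\le C\kappa^2$. We can therefore fix the points so that
\[
\Big\|\nu_0\Psi+\sum_{j=1}^pd_j\nu_j\Psi\Big\|_*\le C\kappa
\]
for some numbers $d_j$ with $|d_j|\le C$. Denote this vector by $(b^*,g^*)$, and the corresponding function by $f^*$. Its inner product with $(b,g)$ is
\[
f(x_0)f^*(x_0)+\frac1M\sum_if(y_i)f^*(y_i)+\frac{\langle g,g^*\rangle}r ,
\]
where $|f^*(x_0)|+M^{-1}\sum_i|f^*(y_i)|\le C\kappa$ and $\|g^*\|\le C\kappa\sqrt r$. Hence there is a probability measure $\nu_*$ on $\{x_0,y_1,\ldots,y_M\}$ such that, for all $(b,g)$,
\begin{equation}\label{nojump}
|\nu_0f|\le C\sum_{j=1}^p\nu_j|f|+C\kappa\big(\nu_*|f|+\|g\|/\sqrt r\big).
\end{equation}
After mixing $\nu_*$ with the uniform distribution on these points, we may assume that each has mass at least $1/(2M+2)$.

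\medskip
\noindent\textit{Step 4: under (II), the estimator misses that hyperplane.}
Apply the Hardy--Littlewood weak type inequality to the law of $\theta^\top(x-x_0)$ under $\nu_*$. The set where its maximal function exceeds $10/h$ has length at most $3h/10$. So there is $t_*\in[t+h/3,t+2h/3]$ for which
\[
w(x)=\theta^\top(x-x_0)-t_*
\]
satisfies $\nu_*(|w|\le s)\le20s/h$ for all $s>0$. We have $|w|\le1/2$ on $\cB$, $w\ge h/3$ on slices $1,\ldots,p$, and $-h\le w\le-h/3$ on slice $0$. Define the subprobability measure
\[
P'=\rho\Big(\frac1{2p}\sum_{j=1}^p\nu_j+\kappa\nu_0+\kappa h\nu_*\Big).
\]
At its atoms, let $W\in\{-1,1\}$ have mean $w$. None of these atoms has $w=0$. Complete $P'$ to $P_X$ by an atom at a point where $w=0$, and put $W=0$ there.

For $s<h/3$ we have $P_X(0<|w|\le s)\le20s\le20s^\alpha$, using $\alpha\le1$. For $s\ge h/3$, this probability is at most $\rho\le3s^\alpha$. So the margin condition holds.

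The measure $P'$ has at most $C\kappa^2m_0$ atoms, and each has expected sample count at least $1/(Ch)$. By Chernoff's bound and a union bound, with probability tending to one,
\[
\Pn1\{X=x,W=a\}\ge P'\{x\}/8\quad\text{for every atom $x$ of $P'$ and $a=\pm1$.}
\]
Moreover, by the Cauchy--Schwarz inequality,
\[
E\sum_x\big|\Pn(W1\{X=x\})-w(x)P'\{x\}\big|\le(C\kappa^2m_0\rho/n)^{1/2}\le C\kappa r .
\]
Thus, with probability at least $1/2$, the frequency bounds hold and the last sum is at most $C\kappa r$.

On this event, compare $\widehat f$ with the constant function $1$, which has no penalty. By \eqref{hinge},
\[
P'\{w(1-[\widehat f\,])\}+\tfrac18P'(|\widehat f|-1)_++\|\widehat g\|^2\le C\kappa r .
\]
The components $\nu_0$ and $\nu_*$ contribute at least $-3\kappa r$ to the first term. The others contribute at least $(r/6p)\sum_{j\ge1}\nu_j(1-[\widehat f\,])$. It follows that
\[
\sum_{j=1}^p\nu_j|1-\widehat f|\le C\kappa,\qquad\nu_*|1-\widehat f|\le C,\qquad\nu_0(|\widehat f|-1)_+\le Ch,\qquad\|\widehat g\|^2\le Cr .
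\]
Applying \eqref{nojump} to $1-\widehat f$ gives $\nu_0(1-[\widehat f\,])\le C\kappa+Ch$. This is at most $1/2$ for small $\kappa$ and large $n$. Hence $\nu_0(\widehat f>0)\ge1/2$, although $w\le-h/3$ on slice $0$. Therefore $E\,\Reg(\widehat f)\ge\kappa r/24$.

In Steps 2 and 4 the contrast is affine with bounded coefficients. It satisfies the smoothness condition for every $\beta$ once $K_p$ is large enough. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{main}.}
We first verify the minimax rate over all learners, adapting the arguments of Audibert and Tsybakov (2007) to our class. Put $h=n^{-1/(2+\alpha+p/\beta)}$.

For the lower bound, take $m\asymp h^{-p/\beta}$ points of $\cB$, separated by a large multiple of $h^{1/\beta}$. Using smooth bumps with disjoint supports, we can assign the values $w=\pm h$ arbitrarily at these points, subject to the smoothness condition and $w(0)=0$. Give each point mass $(h/4)^\alpha/m$ and rewards $W=\pm1$. Put the remaining mass at the origin, with $W=0$. The margin condition holds. Changing one sign changes the law of the sample by Kullback--Leibler divergence at most $Cnh^{2+\alpha}/m\le C$. Assouad's lemma gives worst-case regret at least $h^{1+\alpha}/C$.

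For the upper bound, let $W=\widehat W$ and $w=4c$. The possible functions $w$ have a uniform $h$-net whose cardinality has logarithm at most $Ch^{-p/\beta}$ (Kolmogorov and Tikhomirov, 1959). Among the sets $G=\{g>h\}$, with $g$ in the net, choose $\widehat G$ to maximize $\Pn\{(W-h)1_G(X)\}$. Assign treatment $1$ exactly on $\widehat G$. One candidate $G^*$ satisfies $\{w>2h\}\subset G^*\subset\{w>0\}$. Put
\[
Z_G=(W-h)(1_{G^*}-1_G)(X),\qquad\Delta(G)=\int_{G\triangle G^*}\max(h,|w|/2)\,dP_X .
\]
The margin condition gives $EZ_G\ge\Delta(G)-Ch^{1+\alpha}$, and boundedness gives $EZ_G^2\le C\Delta(G)/h$. By Bernstein's inequality, with probability at least $1-1/n$, every candidate satisfies
\[
\Pn Z_G\ge\frac{\Delta(G)}2-Ch^{1+\alpha}-C\,\frac{h^{-p/\beta}+\log n}{nh}\ge\frac{\Delta(G)}2-Ch^{1+\alpha}.
\]
Since $\Pn Z_{\widehat G}\le0$, the regret on this event is at most $\Delta(\widehat G)+Ch^{1+\alpha}\le Ch^{1+\alpha}$. This proves the minimax rate.

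For crossover GOWL, the upper bound is Theorem \ref{upper} with $\bar\delta=\delta$, $\eta=0$ and $\sigma=5K$. The lower bound is the larger of the minimax bound just proved and the bound of Theorem \ref{lower}. \qed

\end{document}
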